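\documentclass[aps,prx,twocolumn,nofootinbib]{revtex4-1}
\usepackage{bm,amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\id}{\openone}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\dd}{{\rm d}}
\newcommand{\ee}{{\rm e}}
\newcommand{\x}{{\bf x}}
\newcommand{\m}{{\bf m}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bphi}{{\bm\phi}}
\newcommand{\bpsi}{{\bm\psi}}
\newcommand{\bu}{{\bm u}}
\newcommand{\M}{{\cal M}}
\newcommand{\dist}{{\rm dist}}

\begin{document}

\title{Unsupervised classification of quantum data without entangled measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $N$ systems of dimension $d$, each prepared with equal probability in one of two independent Haar-random pure states. For fixed $d$, the best collective measurement is known to cluster all of them correctly with probability of order $N^{-2}$, and measuring in a fixed basis with probability of order $N^{-d}$. We determine how much of this gap can be closed without entangled measurements. We give a closed-form upper bound for all separable measurements, of order $N^{1/2-d}$ for fixed $d$. We construct separable measurements that attain it for large $N$, up to a factor $1-o(1)$ uniformly in $d\ge4$, and up to a constant factor for $d=3$. We then prove that, for fixed $d$, the best adaptive protocol that measures each system once and keeps only classical records succeeds with probability $N^{-d+o(1)}$. This holds even if all labels are assigned at the end, and even if the two states are revealed after the last measurement. For every $d\ge3$, collective, separable and adaptive measurements thus have three different exponents: $2$, $d-1/2$ and $d$.
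\end{abstract}

\maketitle

\section{Introduction}

A device that learns from quantum data can store the incoming systems and measure them together, or it can measure them one at a time and process the records classically. The first option is far more demanding, so one would like to know when it pays off. The answer depends on the task. In the supervised classification of a qubit, the training set and the test system can be measured separately at no loss~\cite{Sentis2012}. In purity testing, joint measurements reduce the required number of samples from order $\sqrt d$ to a constant~\cite{CCHL}.

Sent\'is, Monr\`as, Mu\~noz-Tapia, Calsamiglia and Bagan introduced a basic unsupervised task~\cite{Sentis2019}. A source emits $N$ systems of dimension $d$, each in one of two unknown pure states, and one must say which systems share a state. They found the optimal collective measurement, whose average success probability for large $N$ is
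\begin{equation}\label{coll}
P_{\rm s}^{\rm coll}\sim\frac{8(d-1)}{(2d+N)N}\,.
\end{equation}
They compared it with a semiclassical protocol, which measures every system in the same basis and, for fixed $d$, achieves
\begin{equation}\label{cl}
P_{\rm s}^{\rm cl}\sim\left(\frac2N\right)^{d}\frac{(2d-2)!}{(d-2)!}\,.
\end{equation}
This comparison leaves the origin of the gap undecided. The two states span only a plane, and Eqs.~\eqref{coll} and~\eqref{cl} agree for $d=2$. A protocol that gradually locates the plane might therefore recover most of the collective performance. Later work has treated the disturbance caused by clustering three qubits~\cite{SpencerWood} and the detection of a given number of anomalies~\cite{Llorens}; see Ref.~\cite{Fanizza} for a review. For large $N$, we know of no earlier improvement on Eq.~\eqref{cl} by unentangled measurements, and of no upper bound for them better than Eq.~\eqref{coll}.

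In this paper we settle the question for two standard classes of measurements. For \emph{separable} measurements we find the optimal success probability asymptotically, including its constant, for all $d\ge4$, and we find its order for $d=3$. At fixed $d\ge3$ it scales as $N^{1/2-d}$. The semiclassical result can thus be improved by a factor of order $\sqrt N$, and by no more. For \emph{adaptive} protocols, which measure each system once in a way that depends on earlier outcomes, we show that the exponent $d$ cannot be improved at all. The two classes are therefore separated by a power of $N$, an effect akin to nonlocality without entanglement~\cite{Bennett}.

The separable upper bound is a short consequence of Lieb's inequality for permanents~\cite{Lieb}. An operator form of that inequality has been used for lower bounds on learning with limited quantum memory~\cite{CGY,Liu}, and related arguments based on partial transposition appear in Refs.~\cite{Harrow,Akresh}. Most of our work goes into the other two statements: that separable measurements attain the bound, and that adaptive protocols do not.

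Section~\ref{sec:sep} defines the problem and presents the results for separable measurements. Section~\ref{sec:ad} contrasts them with adaptive protocols. The proofs are given in Section~\ref{sec:methods}, with four auxiliary steps in the appendices, and Section~\ref{sec:disc} discusses consequences and open questions.

\section{Clustering with separable measurements}\label{sec:sep}

We keep the setting of Ref.~\cite{Sentis2019}. Two pure states $\bphi=(\phi_0,\phi_1)$ of $\mathbb C^d$ are drawn independently from the Haar measure. We use the same letter for a pure state and its projector. A string $\x\in\{0,1\}^N$ is drawn uniformly, and the input is $\Phi_\x=\phi_{x_1}\otimes\cdots\otimes\phi_{x_N}$. The task is to output the set $S=\{j:x_j=0\}$ or its complement $\bar S$.

Write $(a)_n=a(a+1)\cdots(a+n-1)$, so that the symmetric subspace of $n$ systems has dimension $D_n=(d)_n/n!$. Let $U_\pi$ be the operator that permutes the systems according to $\pi$. Averaging over $\bphi$ gives, for $|S|=n$,
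\begin{equation}\label{rhoS}
\rho_S=\frac{\Sigma_S}{(d)_n(d)_{N-n}}\,,\qquad \Sigma_S=\sum_{\pi:\,\pi(S)=S}U_\pi\,.
\end{equation}
In particular, $\rho_\emptyset$ describes $N$ copies of a single random state. A positive operator valued measure (POVM) $\{E_S\}$, with one outcome for each subset, succeeds with probability
\begin{equation}\label{Ps}
P_{\rm s}=2^{1-N}\sum_S\tr(E_S\rho_S)\,.
\end{equation}

An operator is separable if it is a positive combination of products $A_1\otimes\cdots\otimes A_N$ with all $A_j\ge0$. It is PPT if its partial transpose on every subset of systems is positive semidefinite. A POVM is separable, or PPT, if all its elements are. We denote the optimal success probabilities by $P_{\rm s}^{\rm sep}\le P_{\rm s}^{\rm ppt}$. Every protocol based on local operations and classical communication (LOCC), with any number of rounds, is separable.

\medskip\noindent{\bf Result 1.} \emph{For all $N\ge1$ and $d\ge2$,}
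\begin{equation}\label{B}
P_{\rm s}^{\rm sep}\le P_{\rm s}^{\rm ppt}\le B_{N,d}\equiv
\frac{2^{1-N}\,(d)_N}{(d)_{\lfloor N/2\rfloor}\,(d)_{\lceil N/2\rceil}}\,.
\end{equation}

\noindent{\bf Result 2.} \emph{Separable measurements attain this bound asymptotically for $d\ge4$:}
\begin{equation}\label{attain}
\lim_{N\to\infty}\ \inf_{d\ge4}\ \frac{P_{\rm s}^{\rm sep}}{B_{N,d}}=1\,.
\end{equation}
\emph{For $d=3$, the ratio is bounded below by a positive constant.}
\medskip

Stirling's formula then gives, for fixed $d\ge4$,
\begin{equation}\label{fixedd}
P_{\rm s}^{\rm sep}\sim P_{\rm s}^{\rm ppt}\sim\sqrt{\frac8\pi}\;\frac{4^{d-1}(d-1)!}{N^{d-1/2}}\,,
\end{equation}
while for $d=3$ both probabilities are of order $N^{-5/2}$. For $d=2$ the bound is weaker than Eq.~\eqref{coll}, and there is no gap to close.

Let us outline the derivation. Define
\begin{equation}
w(n)=\frac{(d)_{\lfloor N/2\rfloor}(d)_{\lceil N/2\rceil}}{(d)_n(d)_{N-n}}\,.
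\end{equation}
This weight favors balanced clusterings. In every dimension it satisfies
\begin{equation}\label{w}
1-\frac{(2n-N)^2}{N}\le w(n)\le1\,.
\end{equation}
Lieb's inequality implies that every PPT measurement obeys
\begin{equation}\label{master}
P_{\rm s}\le B_{N,d}\sum_S w(|S|)\,\tr(E_S\rho_\emptyset)\,,
\end{equation}
which gives Result~1. We call a measurement \emph{split} if each $E_S$ is a positive combination of products of positive operators such that $A_iA_j=0$ whenever $i\in S$ and $j\notin S$. For split measurements, Eq.~\eqref{master} is an equality.

Attaining the bound is therefore a problem about identical copies of one state. We need a split measurement whose outcome on $\rho_\emptyset$ has $|S|=N/2+o(\sqrt N)$ with high probability. The simplest split measurement applies $\{u,\id-u\}$ to each system, for a fixed pure state $u$, and lets $S$ collect the outcomes $u$. In $\rho_\emptyset$, the occupation numbers of a basis are uniformly distributed over all nonnegative integer solutions of $n_1+\dots+n_d=N$. Hence, for fixed $d$ and $n/N\to1/2$,
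\begin{equation}\label{count}
\Pr(|S|=n)=\frac{1}{D_N}\binom{N-n+d-2}{d-2}\sim\frac bN\,,
\end{equation}
where $b=(d-1)2^{2-d}$. The outcome is balanced to within $\sqrt N/4$ with probability of order $N^{-1/2}$. This protocol thus achieves the order $B_{N,d}/\sqrt N$, that is, the order $N^{-d}$ of Eq.~\eqref{cl}.

To do better, we average the balanced elements of this measurement over $u$ and multiply them by a factor of order $\sqrt N$. The resulting operators are separable by construction. The difficulty is to prove that the identity minus their sum is separable too. We do so in Section~\ref{sec:attain}, by expanding it in the elements of a tomographic product measurement and controlling the coefficients.

\section{Clustering with adaptive measurements}\label{sec:ad}

A device without quantum memory is more restricted. It measures the systems one after another, each of them once. The POVM applied to a system is arbitrary and may depend on all earlier outcomes and on random bits. No label has to be announced until the whole record is available, so later data may be used to reinterpret early outcomes. We call such protocols adaptive, and denote their optimal success probability by $P_{\rm s}^{\rm ad}$.

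\medskip\noindent{\bf Result 3.} \emph{For every fixed $d\ge2$,}
\begin{equation}\label{ad}
P_{\rm s}^{\rm ad}=N^{-d+o(1)}\,.
\end{equation}
\emph{The same holds if classical descriptions of $\phi_0$ and $\phi_1$ are revealed after the last measurement and before the guess.}
\medskip

The second statement concerns discrimination with post-measurement information~\cite{Ballester}. For a fixed basis, Ref.~\cite{Sentis2019} showed that knowing the two outcome distributions gives no asymptotic gain. Result~3 extends this, at the level of the exponent, to all adaptive protocols. By contrast, knowing the states \emph{before} measuring raises the success probability to order $1/N$~\cite{Sentis2019}.

The protocol of Eq.~\eqref{count} gives the lower bound in Eq.~\eqref{ad}. By Result~2, the upper bound for $d\ge3$ cannot follow from separability alone, and the proof must use the order in time. Let $\alpha$ be the best exponent. We cut the sequence after $t\approx N^{1-\gamma}$ systems, for a small $\gamma>0$, and at that point reveal the states to accuracy $t^{-1/2}$. We show that this information does not improve the exponent for the systems already measured, which contribute at most $t^{-\alpha+o(1)}$.

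For the remaining systems, we use the revealed information to estimate the running sizes of the two clusters. This lets us keep the stream balanced by inserting dummy systems. A protocol for a balanced source then becomes a protocol for a source of unknown bias, for which Lieb's inequality loses no square root. The remaining systems therefore contribute at most $(t/N)^{d}N^{o(1)}$. Together the two parts give $\alpha\ge(1-\gamma)\alpha+\gamma d$, that is, $\alpha\ge d$.

\section{Methods}\label{sec:methods}

Here we prove the three results in turn. Integrals over pure states use the normalized Haar measure. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $d$ and on other parameters declared fixed, but not on the number of systems.

\subsection{Separable measurements: upper bound}\label{sec:upper}

Let $\top_S$ denote the partial transpose on $S$. We use Lieb's inequality in the form
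\begin{equation}\label{lieb}
\tr(E\,\Sigma_S)\le\tr(E\,\Sigma_\emptyset)\quad\text{if}\quad E^{\top_S}\ge0\,,
\end{equation}
and include a proof for completeness.

Split the permutations into double cosets of the stabilizer of $S$. The double coset of $\pi$ is determined by $j=|\pi(S)\setminus S|$. It contains a product $\tau_j$ of $j$ disjoint transpositions, each joining $S$ to $\bar S$. Thus
\begin{equation}
\Sigma_\emptyset-\Sigma_S=\sum_{j\ge1}a_j\,\Sigma_SU_{\tau_j}\Sigma_S\,,\qquad a_j>0\,.
\end{equation}
Across the cut, $\Sigma_S$ is a tensor product of two real symmetric matrices. The partial transpose of $\Sigma_SU_{\tau_j}\Sigma_S$ is therefore $\Sigma_SU_{\tau_j}^{\top_S}\Sigma_S$. This is positive, because a partially transposed swap is $d$ times a projector. Equation~\eqref{lieb} follows.

Substituting it in Eqs.~\eqref{rhoS} and~\eqref{Ps} gives Eq.~\eqref{master}. For the equality case, note that $\tr(U_\pi\bigotimes_jA_j)$ factorizes over the cycles of $\pi$. In a split measurement, a cycle that meets both $S$ and $\bar S$ contributes zero, so the two sides of Eq.~\eqref{lieb} agree.

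It remains to check Eq.~\eqref{w}. By symmetry, take $n=\lceil N/2\rceil+j$ with $j\ge0$. Then
\begin{equation}
w(n)=\prod_{i=0}^{j-1}\frac{d+\lfloor N/2\rfloor-1-i}{d+\lceil N/2\rceil+i}\,.
\end{equation}
Each factor lies in $(0,1]$ and is at least $1-4j/N$, so $1-4j^2/N\le w(n)\le1$. Since $\sum_S\tr(E_S\rho_\emptyset)=1$, Result~1 is proved.

\subsection{Separable measurements: attainability}\label{sec:attain}

Fix $d\ge3$ and $L>0$. Let $\Lambda=L\sqrt N$, and let $p=p_N$ be any sequence tending to $1/2$. We select balanced outcomes with the Fej\'er kernel
\begin{equation}
g_\Lambda(y)=\frac{1-\cos\Lambda y}{\pi\Lambda y^2}
=\int_{-\Lambda}^{\Lambda}\frac{\dd\tau}{2\pi}\Big(1-\frac{|\tau|}{\Lambda}\Big)\ee^{i\tau y},
\end{equation}
which is a probability density of width $1/\Lambda$. Define
\begin{equation}\label{XS}
X_S=g_\Lambda\Big(\frac{|S|}N-p\Big)\int\!\dd u\;u^{\otimes S}\otimes(\id-u)^{\otimes\bar S}
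\end{equation}
and $X=\sum_SX_S$. Our goal is the following statement.

\medskip\noindent{\bf Lemma 1.} \emph{There is a constant $b'$ such that $b'\id-X$ is separable for all large $N$. If $d\ge4$, any constant $b'>b=(d-1)2^{2-d}$ will do.}

\subsubsection{Expansion in product operators}

For a pure state $v$, let $\sigma_v=(d+1)v-\id$. These operators invert the uniform POVM~\cite{Guta}: every matrix $A$ satisfies $A=d\int\dd v\,\tr(A\sigma_v)\,v$. Writing $\bv=(v_1,\dots,v_N)$ and ${\cal U}(\dd\bv)=\bigotimes_j(d\,v_j\,\dd v_j)$, we obtain the exact expansion
\begin{equation}\label{expand}
X=\int F(\bv)\,{\cal U}(\dd\bv)\,,\quad F(\bv)=\tr\Big(X\bigotimes_j\sigma_{v_j}\Big).
\end{equation}
Here $F$ is real and $\cal U$ is a POVM with product elements. It therefore suffices to bound $F$ from above.

We compare $F(\bv)$ with $f(\bar\sigma)$, where $\bar\sigma=N^{-1}\sum_j\sigma_{v_j}$ and
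\begin{equation}\label{f}
f(\sigma)=\int\dd u\;g_\Lambda\big(\tr(u\sigma)-p\big)\,.
\end{equation}
This function is defined on all Hermitian matrices of trace one. Let $\mu$ be the image of the complex measure $(2\pi)^{-1}(1-|\tau|/\Lambda)\ee^{i\tau(1/d-p)}\dd\tau\,\dd u$, $|\tau|\le\Lambda$, under the map $H=\tau(u-\id/d)$. Then
\begin{equation}
X=\!\int\!\dd\mu(H)\,(\ee^{iH/N})^{\otimes N},\quad
f(\sigma)=\!\int\!\dd\mu(H)\,\ee^{i\tr H\sigma}.
\end{equation}
In other words, $f$ is a symbol of $X$ in the Weyl calculus~\cite{Anderson}.

Choose an orthonormal basis $\{Z_k\}$ of the traceless Hermitian matrices. Write $H=\sum_kh_kZ_k$, and use $\tr(Z_k\sigma)$ as coordinates for $\sigma$. On the support of $\mu$ we have $|h_k|\le\Lambda$. Now
\begin{equation}\label{FJ}
F(\bv)=\int\dd\mu(H)\,\ee^{i\tr H\bar\sigma}\prod_{j=1}^NJ_j(h)\,,
\end{equation}
where $J_j(h)=\tr(\ee^{iH/N}\sigma_{v_j})\,\ee^{-i\tr(H\sigma_{v_j})/N}$.

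We say that a power series is dominated by another if the moduli of its coefficients are at most the corresponding coefficients of the other. Put $h_+=\sum_kh_k$. Since $\|Z_k\|\le1$ and $\|\sigma_v\|_1\le2d$, the series $J_j$ is dominated by $C\ee^{Ch_+/N}$. Its constant term is one and its linear terms vanish, so it is also dominated by $1+C(h_+/N)^2\ee^{Ch_+/N}$. When $\Lambda\le N$, the series $\prod_jJ_j(\Lambda h)$ is then dominated by
\begin{equation}
\exp\big(CL^2h_+^2\,\ee^{Ch_+}\big)\equiv\sum_\nu a_\nu h^\nu ,
\end{equation}
where $\nu$ is a multi-index. The $a_\nu$ do not depend on $N$ or $\bv$, and their sum is finite. Integrating Eq.~\eqref{FJ} term by term gives
\begin{equation}\label{Ff}
|F(\bv)-f(\bar\sigma)|\le\sum_{\nu\ne0}a_\nu\,\Lambda^{-|\nu|}\,|\partial^\nu f(\bar\sigma)|\,.
\end{equation}

\subsubsection{Size of the coefficients}

Bernstein's inequality~\cite{Boas} states that a bounded function on the line with Fourier spectrum in $[-\Lambda,\Lambda]$ has derivative at most $\Lambda$ times its supremum norm. Applying it to each coordinate, we have
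\begin{equation}\label{bern}
\Lambda^{-|\nu|}\|\partial^\nu f\|_\infty\le\|f\|_\infty\,.
\end{equation}

Let $\beta_\sigma(y)$ be the probability density of $\tr(u\sigma)$ for random $u$, at points $y\ne1/d$. Let $K_\eta$ be the compact set of trace-one Hermitian matrices with $\sigma\ge-\eta\id$. Appendix~\ref{app:spline} establishes three facts:
\begin{itemize}
\item[(i)] $\beta_\sigma(y)\le(d-1)/|y-1/d|$ for all trace-one Hermitian $\sigma$.
\item[(ii)] If $d\ge4$ and $\eta$ is small, then $\beta_\sigma(y)$ is jointly continuous for $\sigma\in K_{2\eta}$ and $y$ near $1/2$.
\item[(iii)] If $d\ge4$, then $\beta_\sigma(1/2)\le b$ for all $\sigma\in K_0$.
\end{itemize}

Since $1/d<1/2$, fact (i) bounds $\beta_\sigma$ uniformly in a fixed neighborhood of $1/2$. Outside that neighborhood, $g_\Lambda(y-p)=O(1/\Lambda)$. Thus $\|f\|_\infty\le C$, and Eqs.~\eqref{Ff} and~\eqref{bern} give $|F|\le C$. By Eq.~\eqref{expand}, this proves the first part of Lemma~1.

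Now let $d\ge4$ and $b'=b+3\epsilon$. By (ii) and (iii), we can fix $\eta>0$ such that $\beta_\sigma(1/2)\le b+\epsilon$ on $K_\eta$, and such that $f(\sigma)\to\beta_\sigma(1/2)$ uniformly on $K_{2\eta}$. Consider the rescaled functions
\begin{equation}
z\mapsto f\Big(\sigma+\frac1\Lambda\sum_kz_kZ_k\Big)-\beta_\sigma(1/2)\,,\quad\sigma\in K_\eta\,.
\end{equation}
They tend to zero uniformly in $\sigma$ and in bounded $z$. By Eq.~\eqref{bern}, their derivatives of all orders are bounded. The Arzel\`a--Ascoli theorem then shows that each derivative at $z=0$ tends to zero, uniformly in $\sigma$. By dominated convergence in Eq.~\eqref{Ff}, for large $N$,
\begin{equation}
F(\bv)\le b+2\epsilon\quad\text{whenever}\quad\bar\sigma\in K_\eta\,.
\end{equation}

We can now write
\begin{equation}\label{decomp}
b'\id-X=\int_{\bar\sigma\in K_\eta}\!\!(b+2\epsilon-F)\,{\cal U}(\dd\bv)+(\epsilon\id+Y)\,,
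\end{equation}
where $Y$ is the same integral taken over $\bar\sigma\notin K_\eta$. The first term is separable. The operator $Y$ is Hermitian, and commutes with all permutations and with $V^{\otimes N}$ for every unitary $V$. Appendix~\ref{app:ball} shows that, for any such operator, $\epsilon\id+Y$ is separable once $\|Y\|\le\epsilon(N+1)^{-d^2}$. It also shows that $\|{\cal U}(\bar\sigma\notin K_\eta)\|\le C\ee^{-cN}$. Since $F$ is bounded, $\|Y\|\le C\ee^{-cN}$, and Lemma~1 follows.

\subsubsection{Success probability}

Set $E_S=X_S/b'$ and add the remainder $\id-X/b'$ to $E_\emptyset$. By Lemma~1, this is a split measurement for large $N$. Fix $\theta>0$. By Eq.~\eqref{count}, the probability that its outcome on $\rho_\emptyset$ lies near $pN$ is a Riemann sum, and
\begin{equation}\label{window}
\Pr\Big(\big||S|-pN\big|\le\theta\sqrt N\Big)\to\frac b{b'}\int_{-\theta L}^{\theta L}g_1(y)\,\dd y\,.
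\end{equation}

Take $p=1/2$. By Eq.~\eqref{w} and the equality in Eq.~\eqref{master}, $P_{\rm s}/B_{N,d}$ is at least $1-4\theta^2$ times this probability. For $d=3$, choosing $L=1$ and $\theta=1/4$ gives a positive constant. For $d\ge4$, the limit in Eq.~\eqref{window} can be made arbitrarily close to one, for every $\theta$, by taking $L$ large and $b'$ close to $b$. This proves Result~2 for each fixed $d$. Appendix~\ref{app:growing} treats dimensions that grow with $N$, and so completes the proof of Eq.~\eqref{attain}.

\subsection{Adaptive measurements}\label{sec:adproof}

Throughout this section, $d\ge2$ is fixed. It is convenient to ask for the string $\x$ itself, and not to accept its complement. For a prior density $\xi(\bphi)$, let $Q_N[\xi]$ be the best probability of guessing $\x$ with an adaptive protocol. For the Haar prior we write $Q_N$. Since $\rho_S=\rho_{\bar S}$, we have $Q_N=P_{\rm s}^{\rm ad}/2$. Let $R_N\ge Q_N$ be the corresponding probability when $\bphi$ is revealed after the last measurement. Accepting the complement increases it by a factor of at most two. Define
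\begin{equation}
\alpha=\liminf_{N\to\infty}\frac{-\ln Q_N}{\ln N}\,.
\end{equation}
We have seen that $Q_N\ge cN^{-d}$, so $0\le\alpha\le d$. We will show that $R_N\le N^{-\alpha+o(1)}$ and that $\alpha\ge d$, which together give Result~3.

\subsubsection{Two elementary tools}

Refining a POVM loses nothing. We thus assume that each measurement has the form $\M=\{|m\rangle\langle m|\}$, with unnormalized vectors $|m\rangle$, and we absorb random bits into the outcomes. For continuous outcomes, sums below are to be read as integrals. If $\bphi$ were known, the least probability of mislabeling a system measured with $\M$ would be
\begin{equation}
\varepsilon(\M,\bphi)=\frac12\sum_m\min_{a}|\langle m|\phi_a\rangle|^2
\ge\frac{|\langle\phi_0|\phi_1\rangle|^2}4\,.\label{eps}
\end{equation}
The inequality follows by applying Cauchy--Schwarz to $\sum_m\langle\phi_0|m\rangle\langle m|\phi_1\rangle$, with the smaller and the larger amplitude as the two factors.

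Let $\M_1,\M_2,\dots$ be the measurements chosen in a run, and let ${\cal E}=\sum_j\varepsilon(\M_j,\bphi)$. For each $\bphi$ and any guessing rule, even one that knows $\bphi$,
\begin{equation}\label{budget}
\Pr(\text{correct guess and }{\cal E}\ge K)\le\ee^{-K}.
\end{equation}
Indeed, the probability of obtaining a record $\m$ and guessing correctly is at most $\prod_j\frac12\max_a|\langle m_j|\phi_a\rangle|^2$. Dividing the $j$th factor by $1-\varepsilon(\M_j,\bphi)$ turns this product into a probability distribution on records. The product of the divisors is at most $\ee^{-\cal E}$.

The second tool blurs the states. Let $\dist(\phi,\psi)=(1-|\langle\phi|\psi\rangle|^2)^{1/2}$ be the trace distance. For pairs of states we take the larger of the two distances, so a ball of radius $r\le1$ has Haar measure $r^{4(d-1)}$. The symmetric kernel
\begin{equation}
\kappa_t(\bphi,\bpsi)=D_t^2\,|\langle\phi_0|\psi_0\rangle|^{2t}\,|\langle\phi_1|\psi_1\rangle|^{2t}
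\end{equation}
is a probability density in each argument. Under it, $\dist(\phi_a,\psi_a)^2$ has mean $(d-1)/(t+d)$, and $\dist(\bphi,\bpsi)>r$ has probability at most $2D_t\ee^{-tr^2}$.

For strings of length $t$, and with $\Psi_\x=\bigotimes_j\psi_{x_j}$, we have
\begin{equation}\label{blur}
\Phi_\x\le4^{d-1}\int\dd\bpsi\,\kappa_t(\bphi,\bpsi)\,\Psi_\x\,.
\end{equation}
This is a simple instance of the relation between estimation and cloning~\cite{Chiribella}. To check it, let $n\le t$. The positive operator $D_t\int\dd\psi\,|\langle\phi|\psi\rangle|^{2t}\psi^{\otimes n}$ commutes with $(\ee^{i\theta\phi})^{\otimes n}$ for all $\theta$. Hence $|\phi\rangle^{\otimes n}$ is one of its eigenvectors, and the eigenvalue is $D_t/D_{t+n}\ge2^{1-d}$. Applying this to both clusters gives Eq.~\eqref{blur}.

Below, $O(t^{-\infty})$ denotes a term that decays faster than every power of $t$.

\subsubsection{States revealed after the measurements}

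\noindent{\bf Lemma 2.} $R_t\le t^{-\alpha+o(1)}$.
\medskip

The idea is that a successful run must have used measurements that nearly separate the two states. From them we can extract a test that labels further systems safely, and those systems then serve to estimate the states.

Fix $0<\eta<1/10$, and put $r=t^{2\eta-1/2}$ and $k=\lfloor t^{1-3\eta}\rfloor$. Take a protocol on $t$ systems that succeeds with probability $R$ when the states are revealed. Suppose that its guessing rule receives, instead of $\bphi$, a hint $\bpsi$ drawn from $\kappa_t(\bphi,\cdot)$. By Eq.~\eqref{blur} and the symmetry of $\kappa_t$, it still succeeds with probability at least $4^{1-d}R$. By Eq.~\eqref{budget} and the tail bound for $\kappa_t$,
\begin{multline}\label{hint}
\Pr\big(\text{correct},\ {\cal E}\le t^\eta,\ \dist(\bphi,\bpsi)\le r\big)\\
\ge4^{1-d}R-O(t^{-\infty})\,.
\end{multline}

We now build a protocol on $t+k$ systems that needs no hint. It first performs the given measurements on $t$ systems. Let $\M$ be the POVM that applies one of the resulting $\M_1,\dots,\M_t$, chosen uniformly. If ${\cal E}\le t^\eta$, then $\varepsilon(\M,\bphi)\le t^{\eta-1}$. Appendix~\ref{app:test} gives a randomized procedure that uses only $\M$ and, in this case, outputs with probability at least $c$ a projector $\Pi$ such that
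\begin{equation}\label{test}
\tr[\phi_0(\id-\Pi)]+\tr(\phi_1\Pi)\le Ct^{2\eta-1}.
\end{equation}

Each of the $k$ extra systems is measured with $\{\Pi,\id-\Pi\}$, which determines its label, and then with the uniform POVM. If Eq.~\eqref{test} holds, all $k$ labels are correct with probability $1-O(t^{-\eta})$. Given this event and the labels, the extra systems of type $a$ reach the uniform POVM in a common pure state, at distance $O(t^{\eta-1/2})=o(r)$ from $\phi_a$. With probability tending to one, each type occurs at least $k/3$ times. The average of $\sigma_v$ over a type is then an unbiased estimate of that state, with root mean square error $O(k^{-1/2})=o(r)$. Taking the nearest pure states gives a pair $\tilde\bphi$ within distance $r$ of $\bphi$, with probability tending to one.

Finally, the protocol draws its own hint uniformly from the ball of radius $2r$ around $\tilde\bphi$, and uses it to label the first $t$ systems. Condition on $\bphi$, the first $t$ labels, and any record with ${\cal E}\le t^\eta$. With probability at least $c$, all extra labels are correct and this ball contains every $\bpsi$ within distance $r$ of $\bphi$. On those $\bpsi$, the new hint has density
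\begin{equation}
(2r)^{-4(d-1)}\ge c\,t^{-8d\eta}D_t^2\ge c\,t^{-8d\eta}\kappa_t(\bphi,\bpsi)\,.
\end{equation}
Comparing with Eq.~\eqref{hint}, we obtain $R\le Ct^{8d\eta}Q_{t+k}+O(t^{-\infty})$. Since $Q_{t+k}\le t^{-\alpha+o(1)}$ and $\eta$ is arbitrary, Lemma~2 follows.

\subsubsection{States known approximately in advance}

\noindent{\bf Lemma 3.} \emph{Let $\bu=(u_0,u_1)$ be a pair of orthogonal pure states, and let $s$ be an integer with $N^{7/8}\le s\le N$. Then}
\begin{equation}\label{local}
Q_N[\kappa_s(\cdot,\bu)]\le C(s/N)^d+CN^{-1/16}.
\end{equation}

We first consider a different source. Its states still have the prior $\kappa_s(\cdot,\bu)$, but its labels follow a P\'olya urn. After $i$ systems, of which $n$ had label 0, the next label is 0 with probability
\begin{equation}\label{urn}
p=\frac{s+d+n}{2s+2d+i}\,.
\end{equation}
A full string with $n$ zeros then has probability $(s+d)_n(s+d)_{N-n}/(2s+2d)_N$.

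Let $\{E_S\}$ be a separable measurement. Adjoin $s$ systems in state $u_0$ and $s$ in state $u_1$, and let $S'$ consist of $S$ and the first of these two blocks. By Eq.~\eqref{rhoS} and the identity $(d)_{s+n}=s!\,D_s(s+d)_n$, the probability that the set of zeros is $S$ and is correctly guessed equals
\begin{equation}
\frac{\tr[(u_0^{\otimes s}\otimes u_1^{\otimes s}\otimes E_S)\,\Sigma_{S'}]}{s!^2\,(2s+2d)_N}\,.
\end{equation}
We use Eq.~\eqref{lieb} to replace $\Sigma_{S'}$ by $\Sigma_\emptyset$, and sum over $S$. Tracing out one system from the sum of all permutations of $j+1$ systems gives $j+d$ times the sum for $j$ systems. The numerator thus becomes $s!^2(2s+d)_N$, and
\begin{equation}\label{urnbound}
\Pr(\text{correct})\le\frac{(2s+d)_N}{(2s+2d)_N}\le\Big(\frac{2s+2d}{N}\Big)^{d}.
\end{equation}

Now let $\cal A$ be an adaptive protocol that succeeds with probability $q$ for uniform labels and the prior $\kappa_s(\cdot,\bu)$. We turn it into a protocol $\cal B$ for $N$ systems from the urn source, which we call real systems.

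Protocol $\cal B$ runs $\cal A$ and supplies it with systems. Whenever $\cal A$ measures a real system and obtains $m$, protocol $\cal B$ notes a provisional label, namely a value of $a$ that maximizes $|\langle m|u_a\rangle|$. Let $\tilde p$ be the value of Eq.~\eqref{urn} computed from the provisional labels. At each step, $\cal B$ supplies the next real system with probability $1/(2\max\{\tilde p,1-\tilde p\})$. Otherwise it supplies a dummy in the state $u_a$, where $a$ is the less likely label according to $\tilde p$. We regard $a$ as the true label of the dummy. After $N$ steps, $\cal B$ adopts the guesses of $\cal A$ for the real systems it has used. It labels the unused ones by measuring $\{u_0,\id-u_0\}$.

Protocol $\cal B$ is separable, so it obeys Eq.~\eqref{urnbound}. To bound its success probability from below, we compare three experiments:
\begin{itemize}
\item[I.] Each real label is drawn using $\tilde p$ instead of $p$, and a dummy with label $a$ is prepared in $\phi_a$.
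\item[II.] Real labels are drawn using $p$, and dummies are still prepared in $\phi_a$.
\item[III.] Real labels are drawn using $p$, and dummies are prepared in $u_a$. This is the actual run of $\cal B$.
\end{itemize}
In experiment I, each system supplied to $\cal A$ has a uniform label, conditionally on $\bphi$ and the past. Thus $\cal A$ is correct with probability exactly $q$.

For the analysis, we halt a run as soon as one of the following occurs: (a) more than $N^{1/4}$ provisional labels are wrong; (b) $|p-1/2|>N^{-1/3}$; (c) $k=\lceil N^{3/4}\rceil$ dummies have been used. Before halting, $|p-\tilde p|\le N^{1/4}/s\le N^{-5/8}$. We also put $\delta^2=\sum_a\dist(\phi_a,u_a)^2$, whose mean is at most $2d/s$.

\emph{Wrong provisional labels in I.} Choose phases so that the vectors $|\Delta_a\rangle=|\phi_a\rangle-|u_a\rangle$ satisfy $\sum_a\|\Delta_a\|^2\le2\delta^2$. If $a'$ minimizes $|\langle m|u_a\rangle|$, then
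\begin{equation}
|\langle m|\phi_{a'}\rangle|\le\min_a|\langle m|\phi_a\rangle|+2\max_a|\langle m|\Delta_a\rangle|\,.
\end{equation}
Squaring and summing over $m$, we see that step $j$ produces a wrong provisional label with conditional probability at most $2\varepsilon(\M_j,\bphi)+8\delta^2$. Consider the steps $j$ at which $\sum_{i\le j}\varepsilon(\M_i,\bphi)\le N^{1/8}$, a condition determined by $\bphi$ and the earlier outcomes. The expected number of wrong provisional labels at these steps is at most $2N^{1/8}+16dN/s=O(N^{1/8})$. By Markov's inequality and Eq.~\eqref{budget}, the probability that $\cal A$ is correct and (a) occurs is $O(N^{-1/8})$.

\emph{From I to II.} The halted experiments differ only in the Bernoulli parameters of at most $N$ labels. By the chain rule, their relative entropy is $O(N\cdot N^{-5/4})$. By Pinsker's inequality, their total variation distance is $O(N^{-1/8})$.

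\emph{Halting by (b) or (c) in II.} Here $p$ is a martingale with mean $1/2$. Its variance is at most that of the limiting ${\rm Beta}(s+d,s+d)$ law, which is below $1/(8s)$. By Doob's inequality, (b) has probability $O(N^{2/3}/s)=O(N^{-5/24})$. Before halting, each step uses a dummy with probability at most $2|\tilde p-1/2|\le4N^{-1/3}$. By Markov's inequality, halting by (c) has probability $O(N^{-1/12})$. The three estimates so far show that, in II, the run is not halted and $\cal A$ is correct with probability at least $q-O(N^{-1/12})$.

\emph{From II to III.} For fixed $\bphi$, the halted experiments apply the same operation to a stock of dummies. The stock is $\phi_0^{\otimes k}\otimes\phi_1^{\otimes k}$ in II and $u_0^{\otimes k}\otimes u_1^{\otimes k}$ in III. These states have trace distance at most $(k\delta^2)^{1/2}$, whose mean is $O(N^{-1/16})$.

If the run is not halted, fewer than $k$ real systems remain unused. Each is mislabeled with probability at most $\delta^2$, which costs $O(k/s)=O(N^{-1/8})$ in total. Hence $\cal B$ succeeds with probability at least $q-O(N^{-1/16})$, and Eq.~\eqref{urnbound} proves Lemma~3.

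\subsubsection{The optimal exponent}

Consider an adaptive protocol on $t+N$ systems, and apply Eq.~\eqref{blur} to the first $t$ of them. At the cost of a factor $4^{d-1}$, we may replace the source by the following one. The first $t$ systems use a Haar-random pair $\bpsi$, and the other $N$ use a pair $\bphi$ drawn from $\kappa_t(\cdot,\bpsi)$.

Denote the labels and records of the two parts by $\x,\m$ and $\x',\m'$. Their joint probability, given $\bpsi$, is $\Pr(\x,\m|\bpsi)\Pr(\x',\m'|\bpsi,\m)$. The second factor depends on $\m$ only through the choice of an adaptive protocol for the second part. Allowing the guess to depend on $\bpsi$, we can maximize over $\x$ and $\x'$ separately. Summing over $\m'$, then over $\m$, and averaging over $\bpsi$ gives
\begin{equation}\label{cut}
Q_{t+N}\le4^{d-1}\,R_t\,\sup_{\bpsi}Q_N[\kappa_t(\cdot,\bpsi)]\,.
\end{equation}

The pair $\bpsi$ need not be orthogonal, so one more step is needed before using Lemma~3. Assume $N\ge t$, fix $0<\eta\le1/16$, and put $s=\lfloor t^{1-\eta}\rfloor$ and $r=s^{-1/2}$. Pairs with $\dist(\bphi,\bpsi)>r$ have prior probability $O(t^{-\infty})$. Pairs with $|\langle\phi_0|\phi_1\rangle|>r$ have ${\cal E}\ge t^\eta/4$ by Eq.~\eqref{eps}, so by Eq.~\eqref{budget} they contribute $O(t^{-\infty})$ to the success probability.

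If any pair remains, orthogonalizing it yields an orthogonal pair $\bu$ within distance $r$ of it. All remaining pairs then lie within $3r$ of $\bu$. On them, $\kappa_s(\bphi,\bu)\ge D_s^2(1-9/s)^{2s}\ge cD_s^2$, while $\kappa_t\le D_t^2$. Therefore, uniformly in $\bpsi$,
\begin{equation}\label{recenter}
Q_N[\kappa_t(\cdot,\bpsi)]\le Ct^{2d\eta}\,Q_N[\kappa_s(\cdot,\bu)]+O(t^{-\infty})\,.
\end{equation}

Given a large total number $n$ of systems, take $\gamma=1/(16d)$, $t=\lceil n^{1-\gamma}\rceil$ and $N=n-t$. Then $N^{7/8}\le s\le N$, and both terms in Eq.~\eqref{local} are $O(n^{-\gamma d})$. Lemmas~2 and~3, with Eqs.~\eqref{cut} and~\eqref{recenter}, give
\begin{equation}
Q_n\le n^{-(1-\gamma)\alpha-\gamma d+2d\eta+o(1)}.
\end{equation}
Since $\eta$ is arbitrary, $\alpha\ge(1-\gamma)\alpha+\gamma d$. As $\alpha$ is finite, $\alpha\ge d$. Lemma~2 now yields $cN^{-d}\le Q_N\le R_N\le N^{-d+o(1)}$, which proves Result~3.

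\section{Discussion}\label{sec:disc}

For exact clustering of two Haar-random pure states, we have determined how far the semiclassical performance found in Ref.~\cite{Sentis2019} can be improved by separable and by adaptive measurements. Three conclusions follow.

\emph{The collective advantage requires entanglement.} For fixed $d\ge3$, the optimal collective measurement beats the best separable or PPT measurement by a factor of order $N^{d-5/2}$. The advantage over LOCC is at least as large. It can become exponential when the dimension grows. For $d=N$, Results~1 and~2 give
\begin{equation}
P_{\rm s}^{\rm sep}\sim\frac3{\sqrt2}\Big(\frac{16}{27}\Big)^N,\quad\text{whereas}\quad P_{\rm s}^{\rm coll}\sim\frac8{3N}\,.
\end{equation}

\emph{Adaptivity does not improve the exponent.} A device without quantum memory may try to learn the plane of the two states as it goes, but at fixed $d$ it gains at most a factor $N^{o(1)}$ over a fixed basis. For $d>N^{2/3}$, Appendix~\ref{app:growing} shows more: a fixed basis is optimal, up to a factor $1+o(1)$, among all PPT measurements.

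\emph{Separable measurements are polynomially stronger than adaptive ones.} Relaxing adaptive protocols to PPT measurements gives the correct sample complexity for purity testing and bipartite product testing~\cite{Akresh}. For clustering at fixed $d\ge3$, even the separable relaxation overestimates the success probability by $N^{1/2-o(1)}$. The further step from separable to PPT measurements costs nothing asymptotically for $d\ge4$.

Some questions remain open. We have not found the separable constant for $d=3$, where facts (ii) and (iii) fail near the spectrum $(1/2,1/2,0)$. We do not know whether the factor $N^{o(1)}$ in Result~3 can be replaced by a constant. Finally, LOCC protocols that store the systems and measure them repeatedly are covered by Result~1 but not by Result~3. Their optimal success probability lies between the orders $N^{-d}$ and $N^{1/2-d}$, and it would be interesting to locate it.

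\appendix

\section{Distribution of a diagonal matrix element}\label{app:spline}

Let $\sigma$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ with sum one. For random $u$, the squared amplitudes in the eigenbasis are uniform on the probability simplex. The variable $\tr(u\sigma)$ is a linear function on this simplex, with range $[\lambda_d,\lambda_1]$ and mean $1/d$. If $\sigma=\id/d$, it is constant, and $\beta_\sigma(y)=0$ for $y\ne1/d$.

Otherwise, the simplex has dimension $d-1$ and contains the two cones that join the section at level $y$ to the two extreme vertices. Comparing volumes gives $\beta_\sigma(y)(\lambda_1-\lambda_d)\le d-1$. If $y$ lies in the range, then $\lambda_1-\lambda_d\ge|y-1/d|$. This proves (i).

For distinct eigenvalues, the density is the B-spline~\cite{Curry}
\begin{equation}
\beta_\sigma(y)=(d-1)\sum_i\frac{(\lambda_i-y)_+^{d-2}}{\prod_{j\ne i}(\lambda_i-\lambda_j)}\,,
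\end{equation}
where $(x)_+=\max\{x,0\}$. For small $\eta$, every $\sigma\in K_{2\eta}$ has $\lambda_3\le0.4$. Thus, for $y>0.45$, only $i=1,2$ can contribute, and
\begin{equation}\label{cont}
\beta_\sigma(y)=(d-1)\int_0^1\varphi'\big(\lambda_2+z(\lambda_1-\lambda_2)\big)\,\dd z\,.
\end{equation}
Here $\varphi(x)=(x-y)^{d-2}/\prod_{j\ge3}(x-\lambda_j)$ for $x>y$, and $\varphi(x)=0$ otherwise. If $d\ge4$, then $\varphi'(x)$ is jointly continuous in $x$, $y$ and the eigenvalues. The law of $\tr(u\sigma)$ is weakly continuous in $\sigma$, so Eq.~\eqref{cont} also holds for repeated eigenvalues. This proves (ii).

Finally, let $\sigma$ be a density matrix and put $x=\lambda_1$. If $x\le1/2$, Eq.~\eqref{cont} gives $\beta_\sigma(1/2)=0$. If $x>1/2$, only $i=1$ contributes, and
\begin{equation}
\prod_{j\ge2}(x-\lambda_j)\ge x^{d-2}\Big(x-\sum_{j\ge2}\lambda_j\Big)=x^{d-2}(2x-1)\,.
\end{equation}
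Consequently,
\begin{equation}
\beta_\sigma(1/2)\le\frac{d-1}{4}\Big(1-\frac1{2x}\Big)^{d-4}\,\frac{2x-1}{x^2}\le b\,,
\end{equation}
because $x\le1$ and $2x-1\le x^2$. This proves (iii).

\section{Separability near the identity}\label{app:ball}

For general operators, the ball of separable operators around the identity shrinks exponentially with $N$; see Ref.~\cite{Gurvits} for such balls. For invariant operators it shrinks only polynomially, as we now show.

Let $Y$ be Hermitian and commute with all $U_\pi$ and all $V^{\otimes N}$. By Schur--Weyl duality, $Y=\sum_\lambda y_\lambda P_\lambda$ with $|y_\lambda|\le\|Y\|$. Here $P_\lambda=s_\lambda\int\dd V\,\overline{\chi_\lambda(V)}\,V^{\otimes N}$ is the isotypic projector of the irreducible representation of ${\rm U}(d)$ with character $\chi_\lambda$ and dimension $s_\lambda$. Characters have unit $L^2$ norm. Hence $Y=\int\dd V\,z(V)V^{\otimes N}$, with
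\begin{equation}
\int\dd V\,|z(V)|\le\|Y\|\sum_\lambda s_\lambda\le\|Y\|\,(N+1)^{d^2}.
\end{equation}
The last step holds because $\sum_\lambda s_\lambda$ counts semistandard tableaux with $N$ boxes and entries up to $d$, and a tableau is determined by how often each entry occurs in each row.

The operator $|z|\id+\frac12(zV^{\otimes N}+\bar zV^{\dagger\otimes N})$ is positive and diagonal in a product basis, so it is separable. Integrating over $V$ shows that $\epsilon\id+Y$ is separable whenever $\epsilon\ge\|Y\|(N+1)^{d^2}$.

We next prove the tail bound used after Eq.~\eqref{decomp}. Since $\|\bar\sigma\|\le d$, there is a finite set of pure states, depending only on $d$ and $\eta$, such that $\bar\sigma\notin K_\eta$ implies $\tr(u\bar\sigma)<-\eta/2$ for some $u$ in the set. For $0<\theta\le1/d$, the inequality $\ee^{x}\le1+x+x^2$, valid for $|x|\le1$, gives
\begin{equation}
d\!\int\!\dd v\,\ee^{-\theta\tr(u\sigma_v)}v\le(1+\theta^2d^2)\id-\theta u\le\ee^{\theta^2d^2}\id\,.
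\end{equation}
Bounding the indicator by an exponential and taking the tensor power, we get
\begin{equation}
{\cal U}\big(\tr(u\bar\sigma)<-\eta/2\big)\le\ee^{N(\theta^2d^2-\theta\eta/2)}\id\,.
\end{equation}
Choosing $\theta=\eta/(4d^2)$ and summing over the finite set proves the claim.

\section{Growing dimension}\label{app:growing}

To prove Eq.~\eqref{attain}, it suffices to show that $P_{\rm s}^{\rm sep}/B_{N,d}\to1$ along every sequence with $N\to\infty$ and $d\ge4$. Passing to subsequences, we may assume that $d$ is constant, or that $d>N^{2/3}$, or that $d\to\infty$ with $d\le N^{2/3}$. The first case was treated in Section~\ref{sec:attain}. In the other two we need, for each $\theta>0$, split measurements whose outcome on $\rho_\emptyset$ satisfies $||S|-N/2|\le\theta\sqrt N$ with probability tending to one.

Fix a basis, and let $n_1,\dots,n_d$ be its occupation numbers. Their uniform distribution implies that, for $k=k_1+\dots+k_j\le N$,
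\begin{equation}\label{occ}
\Pr(n_1\ge k_1,\dots,n_j\ge k_j)=\frac{D_{N-k}}{D_N}\,.
\end{equation}
We will distribute groups of systems with equal outcomes between two clusters, always adding the next group to the smaller cluster. The difference in size between the clusters then never exceeds the largest group.

Suppose first that $d>N^{2/3}$. We measure all systems in the basis and distribute the groups in this way, which is a split measurement. Since $D_{N-k}/D_N\le[N/(N+d-1)]^k$, a union bound gives
\begin{equation}
\Pr\big(\max_in_i\ge k\big)\le N\Big(1+\frac{d-1}N\Big)^{1-k}.
\end{equation}
This tends to zero for $k=\lceil N^{2/5}\rceil$, as required.

Now suppose that $d\to\infty$ and $d\le N^{2/3}$. Writing $D_{N-k}/D_N=\prod_{i=1}^{d-1}[1-k/(N+i)]$ in Eq.~\eqref{occ} shows two things. First, $\max_in_i/N\to0$ in probability. Second, any fixed number of the variables $dn_i/N$ converge jointly to independent exponential variables of mean one.

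Fix $\epsilon>0$. By exchangeability and Chebyshev's inequality, the fraction of groups with $\epsilon/2\le dn_i/N\le\epsilon$ converges in probability to a positive number. Hence, with probability tending to one, the groups with $i\ge5$ and size at most $\epsilon N/d$ together outweigh the largest group. Distribute the groups with $i\ge5$ in decreasing order of size. The small groups then close the gap left by the large ones, and the final difference is $\Delta\le\epsilon N/d$. Since $\epsilon$ is arbitrary, the number $N'=n_1+\dots+n_4$ satisfies $N'\to\infty$ and $\Delta/N'\to0$ in probability.

The measurement has two stages. On each system we first measure projectively whether it lies in the span of the first four basis vectors and, if not, which basis vector it occupies. We distribute the groups with $i\ge5$ as above. Conditionally on the outcomes, the state of the other $N'$ systems is supported on the symmetric subspace of $(\mathbb C^4)^{\otimes N'}$ and is invariant under ${\rm U}(4)$. It is therefore the state $\rho_\emptyset$ for dimension four.

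To these systems we apply the measurement of Section~\ref{sec:attain}, in dimension four and with $p=1/2+\Delta/(2N')$, and we join its outcome set to the smaller cluster. If Lemma~1 does not apply to the observed $N'$ and $p$, we join the empty set instead. The whole measurement is split. Equation~\eqref{window} holds along every sequence with $N'\to\infty$ and $p\to1/2$, and its limit can be made arbitrarily close to one. Thus the final cluster has size within $\theta\sqrt{N'}\le\theta\sqrt N$ of $N/2$ with probability arbitrarily close to one. This completes the proof of Result~2.

\end{document}
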